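# The Gain from $M$ Particles in Variance-Reduced Sampling Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced particle samplers move $M$ interacting particles using gradients of single terms of a finite-sum potential. The analysis of Zhang, Zhao and Chen suggests that interaction saves a polynomial factor $M^\alpha$. We determine the largest saving available to any algorithm. For well-conditioned log-concave targets with $N$ terms in dimension $d$, the number of component gradients needed for $M$ particles, with 2-Wasserstein error $\varepsilon$ per particle, is

$$N+M\min\Big\{\frac{\sqrt d}{\log M},\ \frac{d}{\varepsilon^2\log^3M}\Big\},$$

whenever the minimum lies between a power of $\log d$ and $N$. The upper and lower bounds agree up to polylogarithmic factors in $N$, $d$ and $1/\varepsilon$ that do not depend on $M$. Thus interaction saves a factor $\log M$ at high accuracy and $\log^3M$ at low accuracy.

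## 1 Introduction

Bayesian inference usually needs many posterior samples, and with large datasets their cost is measured in gradients of single likelihood terms. Particle methods produce the samples together, so that each may benefit from the work done for the others. Zhang, Zhao and Chen [1] combined stochastic particle-optimization sampling (SPOS) with SAGA and SVRG. At fixed condition number, they report a gradient complexity of $O(NM+\sqrt d\,M^{1-\alpha}/\varepsilon)$ for SAGA-POS. The exponent $\alpha>0$ comes from an additional hypothesis in their appendix. How much the particles can really save was left undetermined.

The cost of one sample has been studied extensively. Stochastic gradient Langevin dynamics (SGLD) with control variates needs $\widetilde O(d/\varepsilon^2)$ gradients after preprocessing [2]. High accuracy is possible with $\widetilde O(N+\sqrt{Nd})$ gradients [3, 4], and constant accuracy with $d^{o(1)}$ full gradients [5]. Lower bounds are known for noisy oracles [6] and for exact full gradients [7, 8]. In the latter model, Zhou and Suzuki [8] prove a bound of $\exp(\Omega(\log^{1/3}d))$. These lower bounds concern a single sample and do not limit what particles can share.

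In this paper we determine the dependence on $M$. The lower bound covers every form of interaction and preprocessing, provided the particles do not collapse onto one another. The matching algorithm learns a smoothed version of the target once, then refines each particle by a short Langevin run. For polynomially many particles it costs $\widetilde O(N+M\sqrt d)$ at high accuracy. For example, when $N=M=d$ and $\varepsilon$ is constant, the bounds above give about $d^2$ gradients, while the optimal number is $\widetilde\Theta(d^{3/2})$.

## 2 Preliminaries

### 2.1 Gradient complexity

The target is $\mu^*\propto e^{-U}$ on $\mathbb R^d$, $d\ge2$, where

$$U=\frac1N\sum_{j=1}^Nf_j,\qquad F_j=\nabla f_j,\qquad F=\nabla U.$$

A *query* $(j,x)$ returns $f_j(x)$ and $F_j(x)$. Algorithms may be randomized and adaptive. As in [5], computation between queries is free. An algorithm with output $\theta^{(1)},\dots,\theta^{(M)}$ is *$\varepsilon$-accurate* if

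$$\mathcal W_2\big(\mathrm{Law}(\theta^{(1)},\dots,\theta^{(M)}),(\mu^*)^{\otimes M}\big)\le\varepsilon\sqrt M.$$

The condition number $\kappa\ge2$ is fixed, and constants $c,C$ may depend on it. With $C_1$ a sufficiently large constant, put

$$\ell=1+\log M,\qquad \Lambda=C_1\log\frac{2Nd}{\min(\varepsilon,1)},\qquad\delta=e^{-\Lambda/2}.$$

### 2.2 Langevin dynamics around an anchor

Fix $\omega\in\{0\}\cup[1,\sqrt d]$ and let $m=1+\omega$. Draw $X_0^\circ\sim\mu^*$ and an *anchor* $Y\sim\mathcal N(X^\circ_0,I/\omega)$, with $Y=0$ if $\omega=0$. Let $\nu$ be the law of $Y$. Given $Y$, the diffusion

$$dX_t^\circ=-\big(F(X_t^\circ)+\omega(X^\circ_t-Y)\big)dt+\sqrt2\,dB_t\tag{1}$$

is stationary, and its potential is $m$-strongly convex. Unconditionally, every $X_t^\circ$ has law $\mu^*$. A correctly distributed anchor therefore shortens the required running time by a factor $m$.

Integrating the linear part exactly over a step $h$, with a gradient estimate $G_k$, gives

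$$X_{k+1}=X_k-h'\big(\omega(X_k-Y)+G_k\big)+\sigma\xi_k.\tag{2}$$

Here $\xi_k\sim\mathcal N(0,I)$, $h'=\int_0^he^{-\omega s}ds$ and $\sigma^2=2\int_0^he^{-2\omega s}ds$. If $\omega h\le1$, then $h/2\le h'\le\sigma^2\le2h$.

## 3 Variance Reduction across Particles

### 3.1 Shared anchors and control variates

A shared stage produces a distribution $\widehat\nu$ and $\kappa$-Lipschitz fields $\widehat F_j$. Write $r_j=F_j-\widehat F_j$. With probability $1-O(\delta)$,

$$\mathrm{TV}(\widehat\nu,\nu)\le\delta,\qquad \int\|r_j\|^2d\mu^*\le Cd/m\quad\text{for all }j.\tag{3}$$

For $\omega=0$, take $\widehat\nu=\nu$ and $\widehat F_j\equiv F_j(0)$. For $\omega\ge1$, Lemma 6 achieves (3) with $\exp(C_2\omega\Lambda^3)$ queries. This exponential cost is the source of the factor $\log M$.

Let $\widehat F$ and $\bar r$ denote averages over $j$. The *coarse chain* starts at $X_0=Y\sim\widehat\nu$ and follows (2) with $G_k=\widehat F(X_k)+r_{j_k}(X_k)$, where the indices $j_k$ are independent and uniform.

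### 3.2 Gaussian minibatches

For high accuracy, we make the minibatch error Gaussian. Algorithm 1 approximately samples $\mathcal N(\bar a,I)$, where $\bar a=N^{-1}\sum_ja_j$, while reading few of the vectors $a_j$. It uses the Poisson auxiliary variables of Zhang and De Sa [9]. Let

$$\varphi(u)=3+\int_0^u\min\{1,(2-|v|)_+\}\,dv\in[1,5].$$

> **Algorithm 1: Gaussian minibatch**
>
> **Input:** access to $a_1,\dots,a_N$, a number $\lambda>0$, an integer $t\ge8$.
> 1. Draw independent $n_j\sim\mathrm{Poi}(\lambda/N)$. Set $\widehat a=\lambda^{-1}\sum_jn_ja_j$ and $z=0$.
> 2. Define $\phi_j(z)=t\lambda\,\varphi(\langle a_j,z-\widehat a\rangle/(t\lambda))$.
> 3. Repeat $t$ times: draw independent $s_j\sim\mathrm{Poi}(\phi_j(z)/N)$ by thinning $\mathrm{Poi}(5t\lambda)$ uniform indices, then draw $z$ from the density proportional to $e^{-\|z\|^2/2}\prod_j\phi_j(z)^{s_j}$.
>
> **Output:** $z$.

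### 3.3 Dyadic Langevin updates

Gaussian gradient noise can be absorbed into the injected noise, as in [10]. We do this at all time scales, using the dyadic blocks of the binary-tree mechanism [11].

Let $T\in[8\Lambda/m,16\Lambda/m]$ be a power of two. Let $h_0$ be the largest power of two at most $1/(\Lambda^2\sqrt d)$, and $h$ the largest at most $h_0\min(1,\varepsilon^2/d)$. Write $K=T/h=2^J$. For $1\le i<K$, let $w_i$ be the largest power of two dividing $i$, and let $w_0=K$. Block $i$ is $\mathcal B_i=[i,i+w_i)$, with duration $\tau_i=w_ih$. Put $c_i=\sqrt{(J+1)w_ih'}$ and

$$a_{0,j}=c_0r_j(X_0),\qquad a_{i,j}=c_i\big(r_j(X_i)-r_j(X_{i-w_i})\big).$$

Removing the nonzero binary digits of $k$ one at a time gives

$$\bar r(X_k)=\sum_{i:\,k\in\mathcal B_i}\bar a_i/c_i.\tag{4}$$

There are $J+1$ block lengths, and blocks of equal length are disjoint. Hence

$$\Gamma:=h'^2\sum_ic_i^{-2}\mathbf 1_{\mathcal B_i}\mathbf 1_{\mathcal B_i}^{\top}\preceq h'I_K\preceq\sigma^2I_K.$$

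The *fine chain* first draws $(\zeta_k)_{k<K}\sim\mathcal N(0,(\sigma^2I_K-\Gamma)\otimes I_d)$. At step $k$, it obtains $Z_k\approx\mathcal N(\bar a_k,I)$ from Algorithm 1, with $\lambda=\Lambda^C\tau_k\sqrt d$ and $t=\lceil C\Lambda\rceil$, and sets

$$X_{k+1}=X_k-h'\Big(\omega(X_k-Y)+\widehat F(X_k)+\sum_{i:\,k\in\mathcal B_i}Z_i/c_i\Big)+\zeta_k.\tag{5}$$

Blocks with $\tau_i\ge d^{-1/2}$ are *long*. They need one more control variate, obtained from a single *pilot*. The pilot is a coarse chain with step $h_0$, run for time $2T$. Let $P_s$ be its state at time $T+s$. For each long duration, compute all the vectors $p_j=c_i(r_j(P_{\tau_i})-r_j(P_0))$, or $p_j=c_0r_j(P_0)$ for block $0$.

From these vectors, Lemma 8 selects a short list $\mathcal I$ of *landmark* indices and coefficients $\gamma_{jl}$. In a long block, Algorithm 1 is applied to $a_{i,j}-\sum_{l\in\mathcal I}\gamma_{jl}a_{i,l}$. The average of the subtracted terms is known from the landmarks and is added back.

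> **Algorithm 2: Particle sampler**
> 1. Set $\omega=\min\{\sqrt d,\log M/(C_2\Lambda^3)\}$ if this is at least $1$, and $\omega=0$ otherwise. Run the shared stage.
> 2. If $\varepsilon^2m^2\ge\sqrt d$, generate each particle by an independent coarse chain with step $h_1=c\min\{1/m,\varepsilon^2m^2/d\}$, run for $\lceil T/h_1\rceil$ steps.
> 3. Otherwise, run the pilot. Generate each particle independently by a coarse chain with step $h_0$ for time $T$, followed by the fine chain with the same anchor.
>
> **Output:** the $M$ endpoints, projected onto the ball of radius $\Lambda\sqrt d$.

## 4 Complexity Analysis

**Assumption 1.** Each $F_j$ is $\kappa$-Lipschitz, $U$ is $1$-strongly convex, and $\|F(0)\|\le\sqrt d$.

**Remark 1.** The strong convexity constant is normalized by rescaling. The last condition says that the origin is a rough estimate of the mode. Reference [1] also assumes that $F$ is bounded. We omit this because it is incompatible with strong convexity on $\mathbb R^d$.

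Our results are stated in terms of

$$R=\min\Big\{\frac{\sqrt d}{\ell},\ \frac d{\varepsilon^2\ell^3}\Big\}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 2 is $\varepsilon$-accurate and makes at most $\Lambda^C(N+M(1+R))$ queries in expectation.*

The lower bound needs only marginal accuracy, which is the criterion of [1], and the absence of collapse.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Suppose that, on every target with $I\preceq\nabla^2f_j\preceq2I$ and $F_j(0)=0$ for all $j$, an algorithm outputs $M$ particles such that:*

*(a) the law $\bar\mu$ of a uniformly chosen particle satisfies $\mathcal W_2(\bar\mu,\mu^*)\le\varepsilon$ or $\mathrm{TV}(\bar\mu,\mu^*)\le1/10$;*

*(b) the largest set of particles with pairwise distances at least $\sqrt d/2$ has expected size at least $M/2$.*

*Then, on some such target, its expected number of queries is at least*

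$$\frac M{1000}\Big\lfloor\min\Big\{N,\frac{c_*R}{\log^5d}\Big\}\Big\rfloor.$$

**Theorem 3.** *Suppose $c_*^{-1}\log^5d\le R\le N$. Under Assumption 1, the optimal worst-case expected query count of an $\varepsilon$-accurate algorithm lies between $\Lambda^{-C}(N+MR)$ and $\Lambda^C(N+MR)$.*

To illustrate, take $\varepsilon=1$, $N=d$ and $M=\exp(d^s)$. Up to powers of $\log d$, the optimal cost per particle is $d^{1/2-s}$ for $0<s\le1/4$, and $d^{1-3s}$ for $1/4\le s<1/3$.

**Remark 2.** *i)* Some condition like (b) is necessary, since copying one sample $M$ times satisfies (a). *ii)* For algorithms that meet (a) in total variation, Theorem 2 holds with $R=\sqrt d/\ell$, by letting $\varepsilon\to0$. *iii)* The hard targets also have Lipschitz Hessians and gradient variance $O(d)$, as in Assumptions 2 and 3 of [1].

## 5 Conclusion

At high accuracy, $M$ particles can share enough information to reduce the cost of each by a factor $\log M$, and no more, up to polylogarithmic factors in the other parameters. For polynomially many particles, the available improvement lies in the data passes: the term $NM$ can be replaced by $N+M\sqrt d$.

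These results concern query counts. The shared stage is not computationally efficient, and we report no experiments. We have not optimized the dependence on $\kappa$, and our bounds do not determine the cost once $R<c_*^{-1}\log^5d$.

## References

1. J. Zhang, Y. Zhao, C. Chen. Variance reduction in stochastic particle-optimization sampling. arXiv:1811.08052.
2. J. Baker, P. Fearnhead, E. Fox, C. Nemeth. Control variates for stochastic gradient MCMC. arXiv:1706.05439.
3. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
4. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
5. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
6. N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291.
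7. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
8. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
9. R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. arXiv:1911.09771.
10. C. Matthews, J. Weare. Langevin Markov chain Monte Carlo with stochastic gradients. arXiv:1805.08863.
11. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
12. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
13. É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
14. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
15. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
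16. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
17. K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.
18. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

## A Notation and known results

We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ for a random vector $X$. By Markov's inequality, $\|X\|\le e\|X\|_\Lambda$ except with probability $e^{-\Lambda}$. We use the following standard facts.

**(F1)** An $\alpha$-strongly log-concave law $\rho$ satisfies

$$\mathrm{Var}_\rho f\le\alpha^{-1}\mathbb E_\rho\|\nabla f\|^2,\qquad \tfrac\alpha2\mathcal W_2^2(\mu,\rho)\le\mathrm{KL}(\mu\|\rho)\le\tfrac1{2\alpha}\mathbb E_\mu\|\nabla\log\tfrac\mu\rho\|^2.$$

Its mean squared distance from its mode is at most $d/\alpha$. Under $\rho$, and under the transition kernels of its Langevin diffusion, $1$-Lipschitz functions are sub-Gaussian with variance proxy $1/\alpha$. By Caffarelli's theorem, $\rho$ is an $\alpha^{-1/2}$-Lipschitz image of $\mathcal N(0,I)$. See [12].

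**(F2)** If $\mathbb E[W\mid V]=0$ and $q\ge2$, then $\|V+W\|_q^2\le\|V\|_q^2+(q-1)\|W\|_q^2$ [13].

**(F3)** Given a finite family $\mathcal H$ of densities and $n$ independent samples from $\rho$, the minimum-distance estimate $\widehat\rho\in\mathcal H$ satisfies [14]

$$\mathbb E\,\mathrm{TV}(\widehat\rho,\rho)\le3\min_{\rho'\in\mathcal H}\mathrm{TV}(\rho',\rho)+C\sqrt{\log(2|\mathcal H|)/n}.$$

**(F4)** The average of $k$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$ is $\succeq I/2$, except with probability at most $de^{-k/(8b)}$ [15].

**(F5)** Let $\Pi_q$ project onto polynomials of degree at most $q$ in Gaussian $L^2$. For $q\ge2k$, the Hermite expansion gives $\|f-\Pi_qf\|_2^2\le(2/q)^k\mathbb E\|\nabla^kf\|_{\rm HS}^2$. Normalized Hermite polynomials $H$ of degree at most $q$ satisfy $\|H\|_4^2\le3^q$, by hypercontractivity.

**(F6)** $\mathrm{TV}(\mu*\mathcal N(0,sI),\rho*\mathcal N(0,sI))\le\mathcal W_2(\mu,\rho)/\sqrt s$.

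## B Proofs of the theorems in Section 4

### B.1 Tracking the diffusion

Under Assumption 1, the mode has norm at most $\sqrt d$. By (F1), $\|X_t^\circ\|_q\le C\sqrt{qd}$, and the drift in (1) has $L^q$ norm at most $C\sqrt{qmd}$. Therefore

$$\|X_t^\circ-X_0^\circ\|_q\le C\sqrt{qtd}\,(1+\sqrt{mt}).\tag{6}$$

If (3) holds, (F1) also gives $\|r_j(X_t^\circ)\|_q\le C\sqrt{qd/m}$.

**Lemma 4.** *Assume (3), $q\ge2$ and a step size $h\le c/(qm)$. Run (2) with the anchor and Brownian motion of (1), using either the coarse gradient or the full gradient. Then $E_k=X_k-X^\circ_{kh}$ satisfies*

$$\|E_k\|_q^2\le e^{-mkh/4}\|E_0\|_q^2+Cq^2hd/m^2.$$

*Proof.* The map $x\mapsto x-h'(\omega x+F(x))$ is $(1-mh')$-Lipschitz. By (6), freezing $F$ during one step of (1) causes an error of $L^q$ norm at most $Ch^{3/2}\sqrt{qd}$.

The noise $G_k-F(X_k)$ is centered given the whole diffusion and the earlier indices. Its $L^q$ norm is at most $C(\|E_k\|_q+\sqrt{qd/m})$. With $u_k=\|E_k\|_q^2$, (F2) and Young's inequality give

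$$u_{k+1}\le(1-mh')u_k+\frac{Cqh^2d}m+Cqh^2\Big(u_k+\frac{qd}m\Big)\le\Big(1-\frac{mh}4\Big)u_k+\frac{Cq^2h^2d}m.$$

Iterating proves the claim. ∎

### B.2 The shared stage

We show that the smoothed target is nearly a low-degree polynomial image of a Gaussian, using the heat-flow map of Kim and Milman [16]. Gaussian smoothing as a source of high-order regularity also underlies [5, 17].

**Lemma 5.** *Let $1\le\omega\le\sqrt d$. The class of laws $\mu^**\mathcal N(0,I/\omega)$ allowed by Assumption 1 contains an $e^{-\Lambda}$-net $\mathcal H$ in total variation with $\log|\mathcal H|\le\exp(C\omega\Lambda^3)$.*

*Proof.* For a vector field $V$, define $[V]_k=\sup_{x,\|u\|=1}\|\nabla^k\langle u,V\rangle(x)\|_{\rm HS}$.

*Step 1: derivatives of the posterior mean.* Let $X\sim\mu^*$, and let $\rho$ be its conditional law given $X+\sqrt t\,\xi=y$. Denote the mean of $\rho$ by $D_t(y)$. The Poincaré constant of $\rho$ is at most $v=t/(1+t)$. Define the Appell tensors

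$$A_k(x)=\nabla_w^k\,\frac{e^{\langle w,x\rangle}}{\mathbb E_\rho e^{\langle w,X\rangle}}\Big|_{w=0}.$$

They have mean zero under $\rho$ for $k\ge1$. For a symmetric tensor $S$, we have $\partial_i\langle S,A_k\rangle=k\langle S[e_i,\cdot],A_{k-1}\rangle$. The usual iteration of the Poincaré inequality therefore gives

$$\mathbb E_\rho\langle S,A_k\rangle^2\le v^k(k!)^2\|S\|_{\rm HS}^2.$$

Shifting $y$ by $tw$ tilts $\rho$ by $e^{\langle w,x\rangle}$. Thus $\nabla^k\langle u,D_t\rangle(y)=t^{-k}\mathbb E_\rho[\langle u,X-D_t(y)\rangle A_k(X)]$. By Cauchy–Schwarz,

$$[D_t]_k\le k!\,t^{-k}v^{(k+1)/2},\qquad0\preceq\nabla D_t\preceq I/(1+t).\tag{7}$$

*Step 2: derivatives of the flow.* Let $\nu_t$ be the law of $(X+\sqrt t\,\xi)/\sqrt{1+t}$. By the heat equation and Tweedie's formula, these laws are transported by the flow $-\partial_t\Psi_t=b_t(\Psi_t)$, where

$$b_t(y)=\frac1{2t}\Big(\frac{D_t(\sqrt{1+t}\,y)}{\sqrt{1+t}}-\frac y{1+t}\Big).$$

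Run this flow from $\Psi_{t_1}=\mathrm{id}$ down to $s=1/(2\omega)$. By (7), $\nabla b_t\preceq0$ and

$$\int_s^\infty[b_t]_j\,dt\le\frac{j!}2\int_s^\infty t^{-(j+1)/2}dt\le j!\,s^{(1-j)/2}\qquad(j\ge2).$$

Let $\alpha_k=\sup_{s\le t\le t_1}[\Psi_t]_k/k!$, so that $\alpha_1\le1$. Differentiate the flow equation $k$ times. A term $\nabla^jb_t[\nabla^{k_1}\Psi_t,\dots,\nabla^{k_j}\Psi_t]$ has norm at most $[b_t]_j\prod_i[\Psi_t]_{k_i}$, because operator norms multiply under Hilbert tensor products. The term with $j=1$ generates a contraction. The formulas of Faà di Bruno and Duhamel now yield

$$\alpha_k\le\sum_{j=2}^ks^{(1-j)/2}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\alpha_{k_1}\cdots\alpha_{k_j}\qquad(k\ge2).$$

By induction, $\alpha_ks^{(k-1)/2}$ is at most the number of rooted plane trees with $k$ leaves and no vertex with exactly one child. Such trees have fewer than $2k$ vertices, so there are at most $16^k$ of them. Hence

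$$[\Psi_s]_k\le k!\,(16/\sqrt s)^k,$$

uniformly in $t_1$.

*Step 3: covering.* The map $\Psi_s$ is $1$-Lipschitz, and $\nu_{t_1}\to\mathcal N(0,I)$ in $\mathcal W_2$. For large $t_1$, the law of $\Psi_s(\xi)$ is therefore within $e^{-3\Lambda}$ of $\nu_s$. Take $k=\lceil7\Lambda\rceil$ and $q=\lceil Ck^2/s\rceil$. By (F5),

$$\|\Psi_s-\Pi_q\Psi_s\|_2^2\le d\,\big(512k^2/(sq)\big)^k\le e^{-6\Lambda}.$$

The polynomial $\Pi_q\Psi_s$ lies in a ball of radius $C\sqrt d$ in a space of dimension at most $d(d+1)^q\le\exp(C\omega\Lambda^3)$. Cover this ball at resolution $e^{-3\Lambda}$. After rescaling, this gives a $Ce^{-3\Lambda}$-cover of the laws $\mu^**\mathcal N(0,sI)$ in $\mathcal W_2$.

Convolve once more with $\mathcal N(0,sI)$ and apply (F6). Moving the centers into the class at most doubles the radius, which remains below $e^{-\Lambda}$. ∎

**Lemma 6.** *For $\omega\ge1$, condition (3) can be achieved with probability $1-O(\delta)$ using $\exp(C_2\omega\Lambda^3)$ queries.*

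*Proof.* Lemma 4, applied without an anchor and with constant control variates $F_j(0)$, gives independent samples within $e^{-2\Lambda}$ of $\mu^*$ in $\mathcal W_2$. Each costs $e^{C\Lambda}$ queries. Add $\mathcal N(0,I/\omega)$ noise to $\exp(C\omega\Lambda^3)$ such samples, and apply (F3) to the net of Lemma 5. By (F6), the estimate satisfies $\mathbb E\,\mathrm{TV}(\widehat\nu,\nu)\le Ce^{-\Lambda}$. Markov's inequality gives the first part of (3).

Both laws have fourth moment $O(d^2)$, so a maximal coupling gives $\mathcal W_2^2(\widehat\nu,\nu)\le Cd\sqrt\delta\le1$. Consequently $\mathcal W_2(\widehat\nu,\mu^*)\le C\sqrt{d/m}$.

The law $\widehat\nu$ is $1/2$-strongly log-concave. It is therefore the image of $\mathcal N(0,I)$ under a known $\sqrt2$-Lipschitz map $S$. Put $V_j=(F_j-F_j(0))\circ S$ and $q=\lceil m\rceil$. By (F5), $\|V_j-\Pi_qV_j\|_2^2\le Cd/m$.

Estimate the Hermite coefficients of $\Pi_qV_j$ by averaging over $n$ Gaussian points. The total mean squared error is at most $Cd\,3^q(d+1)^q/n$. With $n=\lceil\exp(C\omega\Lambda)\rceil$, all $N$ estimates have error at most $1$, except with probability $\delta$.

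Choose $\widehat F_j$ among $\kappa$-Lipschitz fields to minimize, to within $1$, the $L^2$ distance from $(\widehat F_j-F_j(0))\circ S$ to the estimate. Since $F_j$ is a candidate, $\|r_j\|_{L^2(\widehat\nu)}\le C\sqrt{d/m}$. As $r_j$ is $2\kappa$-Lipschitz, the bound on $\mathcal W_2(\widehat\nu,\mu^*)$ transfers this estimate to $\mu^*$. ∎

### B.3 Gaussian minibatches and landmarks

**Lemma 7.** *Algorithm 1 reads at most $6t^2\lambda$ vectors in expectation. If*

$$\max_j\|a_j\|\le\lambda,\qquad\frac1N\sum_ja_ja_j^\top\preceq\lambda I,\tag{8}$$

*then its output is within $3\sqrt{(d+\lambda)2^{-t}}$ of $\mathcal N(\bar a,I)$ in total variation.*

The lemma allows $\lambda\ll1$, in which case the algorithm usually reads nothing.

*Proof.* The expected number of reads is at most $\lambda+5t^2\lambda$. Given $\widehat a$, define

$$\rho(z)\propto\exp\Big(-\frac{\|z\|^2}2+\frac1N\sum_j\phi_j(z)\Big).$$

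Multiplying by the Poisson probabilities cancels the sum in the exponent. Thus step 3 is a Gibbs sampler with invariant law $\rho$. Since $\varphi'$ is $1$-Lipschitz, (8) shows that $\rho$ is $1/2$-strongly log-concave.

*Bias.* Let $Z\sim\mathcal N(\bar a,I)$ be independent of $\widehat a$, and put $u_i=\langle a_i,Z-\widehat a\rangle/\lambda$. The numbers $x_j=\langle a_i,a_j\rangle/\lambda^2$ lie in $[-1,1]$, where $e^x-1-x\le x^2$. Hence

$$\log\mathbb Ee^{\pm u_i}\le\frac12+\frac\lambda N\sum_jx_j^2\le\frac32,$$

and $\mathbb P(|u_i|>t)\le9e^{-t}$. By (F1) and (8),

$$\mathbb E\,\mathrm{KL}(\mathcal N(\bar a,I)\|\rho)\le\mathbb E\Big\|\frac1N\sum_j(1-\varphi'(u_j/t))a_j\Big\|^2\le9\lambda e^{-t}.$$

*Mixing.* We have $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$ and $\phi_j\ge t\lambda$. So the laws of $(s_j)$ given $z$ and given $z'$ have divergence at most $\|z-z'\|^2/t$. Let $\rho_k$ be the law after $k$ rounds. Convexity, data processing and (F1) give

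$$\tfrac14\mathcal W_2^2(\rho_{k+1},\rho)\le\mathrm{KL}(\rho_{k+1}\|\rho)\le\mathcal W_2^2(\rho_k,\rho)/t.$$

The function $N^{-1}\sum_j\phi_j$ is $\sqrt\lambda$-Lipschitz, so integration by parts gives $\mathbb E_\rho\|z\|^2\le2d+\lambda$. It follows that $\mathrm{KL}(\rho_t\|\rho)\le(d+\lambda)2^{-t}$. Pinsker's inequality, applied to both estimates, finishes the proof. ∎

The next construction is a form of ridge-regularized quadrature [18].

**Lemma 8.** *Let $\lambda\ge1$ and $\|p_j\|\le\lambda$ for all $j$. From the $p_j$ alone, one can choose a list $\mathcal I$ of at most $C\lambda\log(2d)$ indices and coefficients $\gamma_{jl}$ with the following property. Whenever*

$$\Big\|\sum_jv_ja_j\Big\|\le\Big\|\sum_jv_jp_j\Big\|+\sqrt\lambda\sum_j|v_j|\quad\text{for all }v\in\mathbb R^N,\tag{9}$$

*the vectors $\widetilde a_j=a_j-\sum_{l\in\mathcal I}\gamma_{jl}a_l$ satisfy (8) with $16\lambda$ in place of $\lambda$.*

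*Proof.* Let $\Sigma=N^{-1}\sum_jp_jp_j^\top$. Apply (F4) to the matrices $p_jp_j^\top+\lambda I$, conjugated by $(\Sigma+\lambda I)^{-1/2}$. Their norms are at most $1+\lambda$, so some list of the stated size satisfies

$$H:=\lambda I+\frac1{|\mathcal I|}\sum_{l\in\mathcal I}p_lp_l^\top\succeq\frac12(\Sigma+\lambda I).$$

Set $\gamma_{jl}=p_j^\top H^{-1}p_l/|\mathcal I|$. For $z=\sum_jv_jp_j$, write $\|z\|_*^2=z^\top H^{-1}z$. Then

$$\sum_jv_j\Big(p_j-\sum_l\gamma_{jl}p_l\Big)=\lambda H^{-1}z,\qquad\sum_l\Big|\sum_jv_j\gamma_{jl}\Big|\le\|z\|_*,$$

where the inequality is Cauchy–Schwarz. Since $\|\lambda H^{-1}z\|\le\sqrt\lambda\|z\|_*$, condition (9) gives

$$\Big\|\sum_jv_j\widetilde a_j\Big\|\le\sqrt\lambda\Big(2\|z\|_*+\sum_j|v_j|\Big).$$

For $v=e_j$, the right side is at most $3\lambda$. For any unit vector $v$, we have $\|z\|_*^2\le2N$, so it is at most $4\sqrt{\lambda N}$. ∎

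### B.4 Proof of Theorem 1

**Cost.** The shared stage costs at most $N+M$ queries. In step 2, each particle costs $\lesssim1+d/(\varepsilon^2m^3)$.

In step 3, a coarse chain costs $\lesssim\sqrt d/m$, and the pilot needs $O(J)$ additional data passes. By Lemmas 7 and 8, a block of duration $\tau$ costs $\lesssim\tau\sqrt d$ in expectation. There are at most $T/\tau$ blocks of each duration. Thus a fine chain also costs $\lesssim\sqrt d/m$.

Algorithm 2 selects the smaller of the two rates. Either $m>\sqrt d$ or $\ell\lesssim m$, and the claimed cost follows.

**Accuracy.** Condition on (3). Replacing $\widehat\nu$ by $\nu$, for the pilot and for one particle, changes their joint law by at most $2\delta$. We make this replacement. In step 2, Lemma 4 with $q=2$ then bounds the particle's $\mathcal W_2$ error by $\varepsilon/4$.

For step 3, consider first the *ideal* fine chain, in which $Z_i=\bar a_i+\xi_i'$ with fresh standard Gaussians $\xi'_i$. By (4) and the definition of $\Gamma$, the total noise in (5) is i.i.d. $\mathcal N(0,\sigma^2I)$. The ideal chain therefore has exactly the law of (2) with full gradients.

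Couple the coarse run and the ideal fine run to one diffusion. Lemma 4 bounds the final $\mathcal W_2$ error by $\varepsilon/4$, and gives $\|E_k\|_\Lambda\le Cd^{1/4}$ throughout the fine run. The same bound holds for the pilot after time $T$, relative to an independent diffusion.

We next check that every call to Algorithm 1 along the ideal chain satisfies (8). Each of the $O(KN^2)$ estimates below fails with probability $O(e^{-\Lambda})$. The total failure probability is $O(\delta)$ by the choice of $C_1$.

Fix a block of duration $\tau$, omit its index, and put $b=\tau\sqrt d$. Along the fine chain, the drift has norm $\lesssim\sqrt{md}+md^{1/4}\lesssim\sqrt{md}$. Since $m\tau\lesssim1$, the displacement over time $\tau$ is $\lesssim\sqrt{\tau d}$. For block $0$, we have $\|r_j(X_0)\|\lesssim\sqrt{d/m}\le\sqrt{Td}$. In all cases, $\|a_j\|\lesssim b$. If $b<1$, then also $\|a_j\|^2\lesssim b$, and (8) follows.

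Suppose now that $b\ge1$. Let $a_j^\circ$ and $p_j^\circ$ be the corresponding vectors computed along the two diffusions. By stationarity, these two families have the same law. The preceding estimates and (6) give

$$\|a_j-a_j^\circ\|+\|p_j-p_j^\circ\|\lesssim\sqrt b,\qquad\|a_j^\circ\|,\|p_j^\circ\|\le A,$$

for a deterministic $A\lesssim b$.

Every $1$-Lipschitz function of $(X_0^\circ,X_\tau^\circ)$ is sub-Gaussian with variance proxy $C$. To see this, apply (F1) successively to $X^\circ_\tau$ given $(X_0^\circ,Y)$, to $Y$ given $X_0^\circ$, and to $X_0^\circ$. The intermediate conditional expectations are $C$-Lipschitz, because synchronous solutions of (1) are $1$-Lipschitz in the starting point and in the anchor.

After projecting each $a_j^\circ$ onto the ball of radius $A$, the inner product $\langle a_j^\circ,a_l^\circ\rangle$ is a function of such a pair with Lipschitz constant $\lesssim A\sqrt\tau\lesssim b$. Both families concentrate around the same means, so

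$$\max_{j,l}\big|\langle a_j^\circ,a_l^\circ\rangle-\langle p_j^\circ,p_l^\circ\rangle\big|\lesssim b.$$

Expanding $\|\sum_jv_ja_j^\circ\|^2$ and using the triangle inequality gives (9) with $\lambda\lesssim b$. Lemma 8 then gives (8).

By Lemma 7, we can couple the actual and ideal fine chains one step at a time. Whenever their histories agree and (8) holds, the next step disagrees with probability at most $e^{-\Lambda}$. Averaged over the pilot, the total probability of disagreement is $O(\delta)$.

Finally, let $\mu$ be the law of an output particle given the shared stage and the pilot. Projection is non-expansive, and by (F1) it moves $\mu^*$ by at most $\varepsilon/4$. All exceptional events contribute $O(\delta\Lambda^2d)$ to the squared error. Therefore

$$\mathbb E\,\mathcal W_2^2(\mu,\mu^*)\le\varepsilon^2/2+O(\delta\Lambda^2d)\le\varepsilon^2.$$

The particles are conditionally i.i.d., so product couplings prove $\varepsilon$-accuracy. ∎

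### B.5 Proof of Theorem 2

Gaussian tensor fields and energy tests are used for single-sample lower bounds in [8]. Here we take tensor powers of locally supported features and test each component separately. We show that one query can help only one particle pass the test of one component.

Let $n=\lfloor\min\{N,c_*R/\log^5d\}\rfloor$, and assume $n\ge1$. Put $p=\lceil32\log(Md)\rceil\le C\ell\log d$. For small $c_*$, the assumption $n\ge1$ forces $d$ to be large, $p\le\sqrt d$ and $\varepsilon^2\le c_*d$. Below, $o(1)$ is uniform as $d\to\infty$.

**The features.** Let $\vartheta$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $\pi/2$ near $1$. Define a smooth curve of unit vectors in $\mathbb R^{768}$ by

$$u\big((k+s)/16\big)=\cos\vartheta(s)\,e_k+\sin\vartheta(s)\,e_{k+1},\qquad k\in\mathbb Z,\ s\in[0,1],$$

with indices modulo $768$. The curve has period $48$. Modulo $48$, each coordinate is supported in an interval of length $1/8$. With $v$ ranging over $\{\pm d^{-1/2}\}^d$, set

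$$\psi(x)=2^{-d/2}\big(u(\langle v,x\rangle)\big)_v,\qquad\Phi(x)=\psi(x)^{\otimes p},\qquad g_l(x)=\langle W_l,\Phi(x)\rangle.$$

Here $W_1,\dots,W_n$ are independent standard Gaussian tensors. Note that $\|\Phi(x)\|=1$ and $\nabla g_l(0)=0$.

**Lemma 9.** *On an event $\mathcal E$ of probability $1-o(1)$, the map $g=(g_1,\dots,g_n)$ satisfies*

$$\sup_{x,\|z\|=1}\|\partial_z^kg(x)\|\le C_0\sqrt{d\log d}\,(p/d)^{k/2},\qquad k=1,2,3.$$

*Proof.* For $k\le4$, Khintchine's inequality gives $\|\partial_z^k\psi\|\le Cd^{-k/2}$. Expand $\partial_z^k\Phi$ by the product rule. Consider terms in which $a$ factors are differentiated at least twice and $b$ factors exactly once, so that $2a+b\le k$.

There are $O(p^a)$ choices of positions and orders for the first kind. For each choice, different placements of the second kind are orthogonal, because $\psi\perp\partial_z\psi$. These terms contribute $O(p^{a+b/2}d^{-k/2})$. Thus $\|\partial_z^k\Phi\|\le C(p/d)^{k/2}$.

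By periodicity, the Gaussian process $\langle y,\partial_z^kg(x)\rangle$ may be indexed by $x\in[0,48\sqrt d]^d$ and unit vectors $z,y$. Its standard deviation is at most $s_k=C(p/d)^{k/2}$. Since $n\le d$, its covering number at canonical distance $\eta s_k$ is at most $(Cd^2/\eta)^{3d}$. Dudley's bound and Gaussian concentration give the result. ∎

Call $x$ *near* $y$ if $\mathrm{dist}(\langle v,x-y\rangle,48\mathbb Z)\le1/8$ for more than a $15/16$ fraction of the $v$.

**Lemma 10.** *i) If $\sqrt d/2\le\|y-y'\|\le6\sqrt d$, then no point is near both $y$ and $y'$. ii) For each $x$, some set $\mathcal A(x)$ of coordinates supports $\Phi(x)$ and its derivatives, and satisfies $\|\Phi(y)|_{\mathcal A(x)}\|^2\le(15/16)^p$ whenever $x$ is not near $y$.*

*Proof.* *i)* For uniform $v$, the variable $S=\langle v,y-y'\rangle$ has variance in $[1/4,36]$, and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Paley–Zygmund gives $\mathbb P(|S|>1/4)\ge3/16$, and Chebyshev gives $\mathbb P(|S|\ge24)\le1/16$. Thus $\mathrm{dist}(S,48\mathbb Z)>1/4$ with probability at least $1/8$. A point near both would make this probability smaller than $1/8$.

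*ii)* Take the $p$-th Cartesian power of $\{(v,k):\langle v,x\rangle\in\operatorname{supp}u_k\}$. The restriction of $\psi(y)$ to this set has squared norm at most $15/16$. ∎

**The target.** Put $A=\sqrt d/(2C_0p\sqrt{\log d})$. For each label $l\le n$, let $\lfloor N/n\rfloor$ components equal $\frac34\|x\|^2-Ag_l(x)$. Let any remaining components equal $\frac34\|x\|^2$. Then

$$U(x)=\tfrac34\|x\|^2-\beta\sum_lg_l(x),\qquad\beta=\frac{A\lfloor N/n\rfloor}N\ge\frac A{2n}\ge50.$$

On $\mathcal E$, Lemma 9 shows that this target has the properties in Theorem 2 and Remark 2 *iii)*.

Let $X,X'$ be independent samples from the target, given $W$. On $\mathcal E$, we have $\mathbb E\|X\|^2\le d$, and the Cramér–Rao inequality gives $\mathrm{Cov}(X)\succeq I/2$. By (F1), except with probability $Ce^{-cd}$,

$$\|X\|,\|X'\|\le2\sqrt d,\qquad\|X-X'\|\ge\tfrac34\sqrt d.\tag{10}$$

**The test.** Let $\mathrm{cl}$ denote clipping to $[0,1]$, and define

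$$\mathcal T(x)=\mathrm{cl}\big(3-\|x\|/\sqrt d\big)\cdot\frac1n\sum_l\mathrm{cl}\big(g_l(x)/\beta\big).$$

On $\mathcal E$, for small $c_*$,

$$\mathrm{Lip}(\mathcal T)\le\frac1{\sqrt d}+\frac{\mathrm{Lip}(g)}{\beta\sqrt n}\le C\sqrt{\frac{np^3}d}\,\log d\le\frac1{10\varepsilon}.$$

Either alternative in (a) therefore gives $\int\mathcal T\,d\bar\mu\ge\int\mathcal T\,d\mu^*-0.1$.

**Exact samples pass.** Let $G=g_l(X)$ and $O=\langle\Phi(X),\Phi(X')\rangle$. Expectations now include $W$. For affine $\chi$, Gaussian integration by parts in $W_l$ gives

$$\mathbb E[G\chi(G)]=\mathbb E\chi'(G)+\beta\,\mathbb E[\chi(G)(1-O)].$$

Taking $\chi(G)=G-\beta$ yields $\mathbb E(G-\beta)^2=1-\beta\,\mathbb E[(G-\beta)O]$. Hence $\|G-\beta\|_2\le1+\beta\|O\|_2$.

When (10) holds, $X$ is not near $X'$, by Lemma 10 *i)*. Part *ii)* then gives $|O|\le(15/16)^{p/2}$. Thus $\|O\|_2=o(1)$, and

$$\mathbb E\mathcal T(X)\ge1-1/\beta-o(1)\ge0.98-o(1).$$

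**Outputs obtained with few queries fail.** Suppose the expected query count is below $nM/1000$ on every admissible target. Stop the algorithm, with an arbitrary output, if it attempts more than $Q=nM/10$ queries. On $\mathcal E$, this happens with probability at most $0.01$. For the stopped algorithm,

$$\mathbb E\,\frac1M\sum_i\mathcal T(\theta^{(i)})\ge0.87-o(1).\tag{11}$$

A query with label $l$ reveals $d+1$ linear functionals of $W_l$. Let $V_l$ be the span of all these functionals, and $P_l$ the projection onto $V_l$. Condition on the algorithm's random seed and all the answers. By successive Gaussian conditioning, $W_l-P_lW_l$ is standard Gaussian on $V_l^\perp$. Taking expected squared norms gives

$$\mathbb E\|P_lW_l\|^2=\mathbb E\dim V_l\le Q(d+1).$$

Call a pair $(i,l)$ *covered* if some query with label $l$ is near $\theta^{(i)}$. For an uncovered pair, Lemma 10 *ii)* gives $\|P_l\Phi(\theta^{(i)})\|^2\le Q(15/16)^p$. By the choice of $p$,

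$$\mathbb E\big[|g_l(\theta^{(i)})|\,\mathbf 1_{(i,l)\text{ uncovered}}\big]\le1+\sqrt{Q^2(d+1)(15/16)^p}\le2.$$

Let $\mathcal S$ be a largest separated set as in (b). Particles outside the ball of radius $3\sqrt d$ have test value zero. The other contributions to the left side of (11) are bounded as follows.

- Particles outside $\mathcal S$ contribute at most $0.51+o(1)$.
- By Lemma 10 *i)*, each query covers at most one pair whose particle lies in $\mathcal S$ and in the ball. These pairs contribute at most $Q/(nM)=0.1$.
- Uncovered pairs contribute at most $2/\beta\le0.04$.

The total is at most $0.65+o(1)$, which contradicts (11). ∎

### B.6 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, the hypothesis forces $d$ to be large, $\log M\le\sqrt d$ and $\varepsilon^2\le c_*d$.

On a target from Theorem 2, optimally couple the output of an $\varepsilon$-accurate algorithm to $M$ independent exact samples. This gives (a). The expected number of particles farther than $\sqrt d/8$ from their partners is at most $64c_*M$. By (10), the exact samples are pairwise at least $3\sqrt d/4$ apart with probability $1-o(1)$. This gives (b), and Theorem 2 yields the bound $cMR/\log^5d$.

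For the term $N$, first take every $f_j=\|x\|^2/2$. If the expected query count is below $N/2$, some component is never queried with probability above $1/2$. Subtract $N\sqrt d\,x_1$ from that component. The new target is $\mathcal N(\sqrt d\,e_1,I)$, and it satisfies Assumption 1.

Consider the event that a uniformly chosen particle has first coordinate below $\sqrt d/2$. Accuracy and Chebyshev's inequality require its probability to be at least $0.9$ on the first target and at most $0.1$ on the second. But the two executions agree with probability above $1/2$, a contradiction. ∎

## C Comparison with earlier gradient complexities

The table shows the cost of $M$ particles at fixed condition number, omitting logarithms of $N$, $d$ and $1/\varepsilon$. Single-sample methods are repeated independently.

| Method | Component gradients |
|---|---|
| SAGA-POS [1], under its additional hypothesis | $NM+\sqrt d\,M^{1-\alpha}/\varepsilon$ |
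| SGLD with control variates [2] | $N+Md/\varepsilon^2$ |
| High-accuracy finite-sum samplers [3, 4] | $M(N+\sqrt{Nd})$ |
| Full-gradient sampler [5], total variation $1/10$ | $MNd^{o(1)}$ |
| Optimal cost, in the range of Theorem 3 | $N+M\min\{\sqrt d/\ell,\ d/(\varepsilon^2\ell^3)\}$ |

Taking $N=d$, $\varepsilon=1$ and $M$ a large power of $d$, Theorem 2 rules out every bound of the form $\mathrm{poly}(N,d,1/\varepsilon)\,M^{1-\alpha}$ for particles that do not collapse. In particular, a bound independent of $M$, such as the $O(d/\varepsilon^2)$ entry for SVRG-POS$^+$ in Table 1 of [1], cannot hold for such particles under Assumption 1.

The SAGA-POS entry is not contradicted, because it contains the term $NM$. Theorem 2 shows that this term is necessary when $N\le c_*R/\log^5d$. Theorem 1 shows that it can be improved once $N$ exceeds $1+R$, and $M$ exceeds $1$, by polylogarithmic factors.
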